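# SCALAR MAJORANTS FOR THE GRADIENTS OF PADÉ NEURAL OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Padé neural operator applies one trainable operator many times, so its gradients could in principle grow with the length of the recurrence. Gupta et al. (2022) excluded this by three bounds that are uniform in the Padé degrees. We give a shorter proof of all three, with the same constants. A single forward pass, in which each weight is replaced by its norm, yields a scalar function whose increments dominate those of the network. The gradient bounds are then read off from the three partial derivatives of this function. No matrix polynomial and no activation function is differentiated.

## 1 INTRODUCTION

Operator exponentials describe the solutions of many initial value problems, which makes them natural components of a model that learns time evolution. Approximating an exponential takes repeated applications of one operator, and repetition is a familiar cause of exploding gradients.

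**Padé Neural Operators** Gupta et al. (2022) evaluate the two Padé polynomials of the exponential by recurrent networks and place a ReLU layer between them. Their Theorem 1 bounds the gradient of the output with respect to each of the three groups of parameters. Their proof, the only earlier one known to us, differentiates the network once for each group and estimates the resulting terms.

**Majorants** Cauchy's method of majorants controls an expression by a scalar expression of the same shape with non-negative coefficients. For neural networks, the closest result of this kind that we know is the *deep relative trust* inequality of Bernstein et al. (2020; 2023), which treats finite perturbations of a chain of layers (see Appendix A). We use the same mechanism and also allow sums, so that biases and operator polynomials are covered.

**Our Contributions** (*i*) We derive all three gradient bounds from one forward estimate, in a proof that relies on no earlier lemma. (*ii*) At no extra cost, the proof covers finite changes of the parameters, bounds the first gradient in the larger Frobenius norm, and applies to every 1-Lipschitz activation that fixes the origin. The theorem and the majorant technique are both known; what we add is the short route from the technique to the theorem.

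## 2 GRADIENTS OF THE PADÉ NETWORK

Section 2.1 recalls the model. Section 2.2 states the theorem and the inequality behind it.

### 2.1 Padé Exponential Model

**Notation** Vectors carry the Euclidean norm and matrices the spectral norm. Both are written $\|\cdot\|$. For degrees $p,q\in\mathbb N$, put

$$\alpha=\frac{p}{p+q},\qquad \beta=\frac{q}{p+q},\qquad\text{so that }\alpha+\beta=1 .$$

**Padé Polynomials** The $[p/q]$ Padé approximant of $e^z$ has numerator $A(z)=\sum_{j=0}^p a_jz^j$ and denominator $B(z)=\sum_{j=0}^q b_jz^j$. After cancelling factorials in the usual formulas, the coefficients are

$$a_j=\frac1{j!}\prod_{i=0}^{j-1}\frac{p-i}{p+q-i},\qquad b_j=\frac{(-1)^j}{j!}\prod_{i=0}^{j-1}\frac{q-i}{p+q-i}.\tag{1}$$

**The Network** Let $\mathcal L=\mathcal L(\theta)$ be a linear operator on $\mathbb R^d$ with parameters $\theta\in\mathbb R^{n_\theta}$. Let $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, and let $\sigma$ be the coordinatewise ReLU. The network sends $x\in\mathbb R^d$ to

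$$y=A(\mathcal L)\,\sigma\big(W B(\mathcal L)x+b\big).\tag{2}$$

As in the original proof, $W$ and $b$ denote the full matrix and the full bias vector on $\mathbb R^d$, even if an implementation repeats their entries across spatial locations.

### 2.2 Gradient Bounds

**Theorem 1** (Gupta et al., 2022). *For all $p,q\in\mathbb N$, the network in eq. (2) satisfies each of the following operator-norm bounds wherever the derivatives appearing in it exist:*

$$\left\|\frac{\partial y}{\partial\theta}\right\|\le e^{\|\mathcal L\|}\big(\|b\|+\|W\|\|x\|\big)\left(\sum_{j=1}^{n_\theta}\left\|\frac{\partial\mathcal L}{\partial\theta_j}\right\|^2\right)^{1/2},\tag{3}$$

$$\left\|\frac{\partial y}{\partial W}\right\|\le e^{\|\mathcal L\|}\|x\|,\tag{4}$$

$$\left\|\frac{\partial y}{\partial b}\right\|\le \exp\left(\frac{p}{p+q}\|\mathcal L\|\right).\tag{5}$$

Appendix B contains the whole proof. The idea is to evaluate eq. (2) on scalars. Replace $\mathcal L,W,b,x$ by numbers $\ell,w,c,\|x\|$, replace $A(\mathcal L)$ and $B(\mathcal L)$ by $e^{\alpha\ell}$ and $e^{\beta\ell}$, and delete $\sigma$. The result is

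$$\Phi(\ell,w,c)=e^{\alpha\ell}\big(w\,e^{\beta\ell}\|x\|+c\big)=e^{\ell}w\|x\|+e^{\alpha\ell}c.\tag{6}$$

We show that the network changes by no more than $\Phi$ does. For perturbations of any size,

$$\|\Delta y\|\le\Phi\big(\|\mathcal L\|+\|\Delta\mathcal L\|,\ \|W\|+\|\Delta W\|,\ \|b\|+\|\Delta b\|\big)-\Phi\big(\|\mathcal L\|,\|W\|,\|b\|\big).\tag{7}$$

Eqs. (3), (4) and (5) then come from $\partial_\ell\Phi$, $\partial_w\Phi$ and $\partial_c\Phi$.

## 3 COMPARISON WITH THE ORIGINAL PROOF

**Steps Removed** The original proof differentiates first and takes norms afterwards, so it must follow each occurrence of the shared operator through the network. In eq. (6), these occurrences have merged into scalar exponentials before any derivative is taken. Table 1 shows what this saves. The only new ingredient is eq. (9), a set of three rules whose verification takes one displayed computation.

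| Step in the original proof | In this proof |
|---|---|
| Coefficient and norm estimates (13), (19), (20) | Kept, in eq. (10) |
| Estimates for derivatives of the scalar polynomials (14), (15) | Not needed |
| Dual formula for the Jacobian norm (16) | Not needed |
| Chain rule through the ReLU activation pattern (17), (18) | Not needed |
| Derivatives of the two operator polynomials (21), (22) | Not needed |
| Cauchy–Schwarz over the parameters (23) | Kept, as spectral norm $\le$ Frobenius norm |
| Separate calculations for $\theta$, $W$ and $b$ (24)–(26) | All read off from eq. (7) |

Table 1: The two proofs. Numbers in the left column refer to Appendix E of the review version of Gupta et al. (2022).

**Tightness** Passing to $\Phi$ loses nothing in the limit of long recurrences. This observation is not used in the proof. For $\ell,w,c\ge0$ and $d=2$, take

$$\mathcal L=\operatorname{diag}(\ell,-\ell),\qquad W=w\,e_1e_2^{\top},\qquad b=c\,e_1,\qquad x=e_2 .$$

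Then $y=A(\ell)\big(wB(-\ell)+c\big)e_1$. Replace $(p,q)$ by $(kp,kq)$ and let $k\to\infty$. By eq. (1), $a_j$ and $|b_j|$ tend from below to $\alpha^j/j!$ and $\beta^j/j!$, so dominated convergence gives $y\to\Phi(\ell,w,c)\,e_1$. For perturbations that increase $\ell$, $w$ and $c$, eq. (7) therefore becomes an equality in the limit.

## 4 FUTURE DIRECTIONS AND CONCLUSION

The three gradient bounds of the Padé network follow from one comparison with the function $e^\ell w\|x\|+e^{\alpha\ell}c$. Like the original theorem, this comparison sees $\mathcal L$ only through its norm. It would be useful to find majorants that also exploit structure, such as the dissipativity of the operators in parabolic equations.

## A RELATED WORK

**Weight Perturbations** Neyshabur et al. (2018, Lemma 2) bound the effect of small weight perturbations on a ReLU network by tracking the size of each layer's output together with its change. For a bias-free ReLU network with weights $W_k$, the deep relative trust lemma of Bernstein et al. (2023), building on Bernstein et al. (2020), bounds the change of the output by

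$$\Big(\prod_k\big(\|W_k\|+\|\Delta W_k\|\big)-\prod_k\|W_k\|\Big)\|x\|.$$

Eq. (7) is the counterpart of this bound for the Padé network. The underlying estimate for perturbed products is standard in rounding error analysis (Higham, 2002, Chapter 3).

**Padé Coefficients** We take the comparison of $a_j$ and $|b_j|$ with $\alpha^j/j!$ and $\beta^j/j!$ from Gupta et al. (2022), and prove it again below. The same elementary estimate occurs in the error analysis of Moler & Van Loan (1978).

## B PROOF OF THEOREM 1

Fix $x$ and two settings of the parameters: the point of interest, indexed by $0$, and a perturbed point, indexed by $1$. Every matrix or vector in the network is then a pair $X=(X_0,X_1)$, with $\Delta X=X_1-X_0$. All operations on pairs act separately on the two members. For a pair of real numbers $f=(f_0,f_1)$, write

$$X\prec f\qquad\text{if}\qquad\|X_0\|\le f_0\quad\text{and}\quad\|\Delta X\|\le f_1-f_0.\tag{8}$$

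Adding the two inequalities gives $\|X_1\|\le f_1$. A constant $X$ satisfies $X\prec f$ for every constant $f\ge\|X\|$.

**Three Rules** If $X\prec f$ and $Y\prec g$, then, whenever the operations are defined,

$$X+Y\prec f+g,\qquad\sigma(X)\prec f,\qquad XY\prec fg.\tag{9}$$

The first rule is the triangle inequality. The second holds because $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. For the third, $\|X_0Y_0\|\le f_0g_0$ and

$$\|\Delta(XY)\|=\|(\Delta X)Y_1+X_0\,\Delta Y\|\le(f_1-f_0)g_1+f_0(g_1-g_0)=f_1g_1-f_0g_0 .$$

**Forward Pass** Let $\ell=(\|\mathcal L_0\|,\ \|\mathcal L_0\|+\|\Delta\mathcal L\|)$, so that $\mathcal L\prec\ell$. Define $w$ and $c$ in the same way, so that $W\prec w$ and $b\prec c$.

In eq. (1), each factor $\frac{p-i}{p+q-i}=1-\frac{q}{p+q-i}$ lies in $[0,\alpha]$. Hence $|a_j|\le\alpha^j/j!$, and by symmetry $|b_j|\le\beta^j/j!$. These bounds hold for all $j\ge0$ if the coefficients beyond the degrees are set to zero. The product rule in eq. (9) now gives $a_j\mathcal L^j\prec(\alpha\ell)^j/j!$ and $b_j\mathcal L^j\prec(\beta\ell)^j/j!$. Summing over $j$ (the inequalities in eq. (8) pass to limits), we get

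$$A(\mathcal L)\prec e^{\alpha\ell},\qquad B(\mathcal L)\prec e^{\beta\ell}.\tag{10}$$

Applying the three rules to eq. (2),

$$y=A(\mathcal L)\,\sigma\big(WB(\mathcal L)x+b\big)\ \prec\ e^{\alpha\ell}\big(we^{\beta\ell}\|x\|+c\big)=e^\ell w\|x\|+e^{\alpha\ell}c .$$

The second inequality in this relation is eq. (7).

**Gradients** We now drop the index $0$. If only $W$ changes, or only $b$, eq. (7) reads

$$\|\Delta y\|\le e^{\|\mathcal L\|}\|x\|\,\|\Delta W\|\qquad\text{or}\qquad\|\Delta y\|\le e^{\alpha\|\mathcal L\|}\|\Delta b\|,$$

respectively. These Lipschitz bounds give eqs. (4) and (5), whether $\Delta W$ is measured in the spectral norm or in the larger Frobenius norm.

If only $\theta_j$ changes, by $t>0$, then $\|\Delta\mathcal L\|=t\,\|\partial\mathcal L/\partial\theta_j\|+o(t)$. Dividing eq. (7) by $t$ and letting $t\to0$ gives

$$\left\|\frac{\partial y}{\partial\theta_j}\right\|\le\Big(e^{\|\mathcal L\|}\|W\|\|x\|+\alpha e^{\alpha\|\mathcal L\|}\|b\|\Big)\left\|\frac{\partial\mathcal L}{\partial\theta_j}\right\|\le e^{\|\mathcal L\|}\big(\|W\|\|x\|+\|b\|\big)\left\|\frac{\partial\mathcal L}{\partial\theta_j}\right\|,$$

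since $\alpha\le1$. Squaring and summing over $j$ bounds the Frobenius norm of $\partial y/\partial\theta$, and hence its operator norm, by the right side of eq. (3). $\square$
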